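\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage{float,algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\im}{im}

\title{Structural Observability and Sensor Placement for Switched Linear Systems with Unknown Switching, Unknown Inputs and Shared Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the state and the inputs of a structured continuous-time switched linear system can be recovered from its outputs if neither the switching signal nor the inputs are known. The inputs are arbitrary, and recovery is required along every trajectory. The modes may share parameters, as they do after a link failure, provided that each parameter keeps one fixed position in the system matrices.
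First, we give necessary and sufficient graph conditions, valid for almost all parameter values, for recovering any prescribed set of variables. They can be verified in deterministic time polynomial in the dimensions and in the number of modes. They rest on a factorization of the greatest common divisor of the maximal minors of a class of generic matrices with $2\times2$ blocks.
Second, for $n$ states, $p$ inputs and $m$ modes, we approximate the cheapest set of dedicated sensors that recovers all variables within a factor $O(\log(m(n+p)))$. Unless $\mathrm P=\mathrm{NP}$, a logarithmic factor is unavoidable already for two modes.
Lastly, when the inputs follow a latent model and every variable has a self-loop, we reduce the conditions for recovering all variables to a test on paths.
\end{abstract}

\section{Introduction}

Power grids and multi-agent networks change their dynamics when a line trips or a communication link drops, and they are commonly modeled as switched linear time-invariant (LTI) systems. They are also driven by loads and disturbances that nobody measures. An operator who sees the measurements change therefore faces two explanations: the network has switched, or the inputs have changed. The state can be monitored only if all explanations that fit the measurements agree on it.

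Reed, Ramos, Bogdan and Pequito~\cite{reed} asked where to place sensors in such a system when only its zero pattern is available. Building on structural controllability~\cite{lin,liu,pequito}, they found a minimum placement in polynomial time. Their solution has three premises. The switching signal is among the data in their definition of observability, although their model introduces it as unknown. The inputs are generated by a known linear latent model. Finally, the parameters of different modes are independent. Once the switching signal is really unknown, the last premise becomes decisive. Independent parameters make modes look very different from each other, whereas a line fault leaves most parameters unchanged.

For numerical matrices, observability under unknown switching is understood through pairs of modes connected in parallel~\cite{vidal,babaali,gomez}, and we start from the same device. For a single structured mode, the generic zeros and the conditions for state and input observability are known~\cite{murota,woude03,bhm}. Boukhobza and Hamelin~\cite{bh} and Boukhobza~\cite{b12} gave graph conditions and sensor locations for generic observability of the discrete mode under unknown inputs. The distinction between common and mode-specific edges comes from their work. Zhang, Xia, Zhang and Shang~\cite{zhang} characterized when a link failure changes the output of a network for some initial state, without unknown inputs, and placed sensors greedily. Telling modes apart on typical trajectories does not, however, determine the state on every trajectory. To our knowledge, no exact graph criterion for the latter was available when modes share parameters. The difficulty is that a shared parameter occurs twice in the parallel connection, so ordinary matchings and Dulmage--Mendelsohn decompositions give wrong answers.

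In this paper we remove all three premises, assuming only that each parameter occupies one position of the system matrices. Our contributions are the following.
\begin{itemize}
\item We give necessary and sufficient graph conditions for generic recovery of any prescribed set of states and inputs (Theorem~\ref{th:main}). They can be verified in deterministic polynomial time when the modes are listed explicitly (Theorem~\ref{th:alg}).
\item We compute the generic number of free signals and the generic order of the pairs of trajectories of two modes that have equal outputs (Theorem~\ref{th:inv}). The system that describes these pairs is a generic partitioned matrix with $2\times2$ blocks. The rank of such matrices and the degrees of their minors are known from the work of Iwata and Murota~\cite{im}, Hirai and Iwamasa~\cite{hi} and Iwamasa~\cite{iwamasa}. Observability also depends on the common factors of the minors. We determine these in Theorem~\ref{th:gcd}, our main technical result. They come from \emph{resonant blocks}, which have no counterpart for matrices with independent entries.
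\item For recovery of all variables, we give a sensor placement algorithm with a logarithmic guarantee, and a logarithmic hardness bound for two modes (Theorem~\ref{th:place}).
\end{itemize}

Section~\ref{sec:prob} formulates the problem and Section~\ref{sec:main} contains the main results. Section~\ref{sec:nodal} treats a class of systems with a simpler test, which Section~\ref{sec:ex} applies to the power system of~\cite{reed}. Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Problem statement}\label{sec:prob}

Consider the system
\begin{equation}\label{eq:sys}
\dot x(t)=A_{\sigma(t)}x(t)+F_{\sigma(t)}d(t),\qquad y(t)=C_{\sigma(t)}x(t)+D_{\sigma(t)}d(t),\qquad t\in[0,T_f],
\end{equation}
with state $x(t)\in\mathbb R^n$ and input $d(t)\in\mathbb R^p$. The input is any piecewise continuous function. The switching signal $\sigma:[0,T_f]\to\{1,\dots,m\}$ is any piecewise constant function with finitely many switches, possibly none. Equalities between signals hold almost everywhere. We write $w=(x,d)$, and $\cV$ denotes the set of its $N=n+p$ components. An input with a latent model $\dot d=Q_\sigma d$, as in~\cite{reed}, is covered by appending it to the state.

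\medskip
\noindent\textbf{A1} Every entry of $M_k=\left[\begin{smallmatrix}A_k&F_k\\C_k&D_k\end{smallmatrix}\right]$ is zero or a free real parameter. A parameter may occur in any subset of the modes, but always in the same position.
\medskip

We assume A1 throughout. It includes independent modes, links that fail, and links whose weight takes one of several values. A \emph{dedicated sensor} at $v\in\cV$ is an additional output equal to $w_v$ times a nonzero gain common to all modes. The words \emph{generic} and \emph{almost all} refer to the complement of a proper algebraic set.

\begin{definition}[Observability under unknown switching]
Fix the parameter values. A set $\cT\subseteq\cV$ is \emph{observable under unknown switching} if any two trajectories $(\sigma,w)$ and $(\tilde\sigma,\tilde w)$ of~\eqref{eq:sys} with the same output satisfy $w_v=\tilde w_v$ for all $v\in\cT$. It is \emph{structurally} observable under unknown switching if this holds for almost all parameter values.\hfill$\circ$
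\end{definition}

One observable realization would not suffice here. For instance, $\dot x=fd$, $y=cx+gd$ with $cf\ne0$ is state and input observable only for $g=0$.

We want to decide this property from the structure. Given also a set $\mathcal K\subseteq\cV$ of variables that may be measured, with costs $c_v>0$, we want to solve
\begin{equation}\label{eq:P}\tag{$\mathcal P$}
\min_{\cJ\subseteq\mathcal K}\ \sum_{v\in\cJ}c_v\qquad\text{s.t.}\quad
\begin{array}{l}\cV\text{ is structurally observable under unknown switching}\\ \text{once dedicated sensors are added at }\cJ.\end{array}
\end{equation}

\section{Structural Observability and Sensor Placement under Unknown Switching}\label{sec:main}

We first attach a graph to every pair of modes, and two integers to every such graph. We then state the observability conditions, show how to verify them, and turn to~\ref{eq:P}.

\begin{definition}[Block graph]
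A \emph{block graph} $\Gamma$ is a bipartite multigraph whose edges go from \emph{column vertices} $v$ to \emph{row vertices} $u$. Each vertex carries a complex vector space, $U_v$ or $W_u$, which is either one-dimensional or $\C^2$. Each edge $e=(v,u)$ carries a linear map $B_e:U_v\to W_u$. This map is either the identity of $\C^2$ (a \emph{thick} edge) or has rank one (a \emph{thin} edge). At most one edge into each row vertex is marked as a \emph{derivative edge}.\hfill$\circ$
\end{definition}

Put $U=\bigoplus U_v$ and $W=\bigoplus W_u$. With one variable $\theta_e$ per edge, let
\[
L_\Gamma(\theta)=\sum_e\theta_eB_e:\ U\to W.
\]
The pencil $P_\Gamma(s)$ is obtained by setting $\theta_e=-s$ on the derivative edges.

\begin{definition}[Twin graph]
The \emph{twin graph} $\Gamma_{kl}$ of modes $k\le l$ has a column vertex with space $\C^2$ for each $v\in\cV$. It has a row vertex $\dot x_i$ with space $\C^2$ for each state, and a row vertex with space $\C$ for each output. There is a thick derivative edge $(x_i,\dot x_i)$ for each $i$. Each parameter in position $(u,v)$ of $M_k$ or $M_l$ gives an edge $(v,u)$. Its map is $I_2$, $\mathrm{diag}(1,0)$ or $\mathrm{diag}(0,1)$, according as the parameter occurs in both modes, only in mode $k$, or only in mode $l$. If $u$ is an output, this map is multiplied on the left by $[1\ \ {-1}]$. We write $\Gamma_{kl}^{\cJ}$ for the twin graph after adding dedicated sensors at $\cJ$.\hfill$\circ$
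\end{definition}

With $\xi_v=(w_v,\tilde w_v)$, the equation $P_{\Gamma_{kl}}(\frac{d}{dt})\xi=0$ says that $w$ follows mode $k$, that $\tilde w$ follows mode $l$, and that their outputs agree.

Each end of a thin edge that lies at a two-dimensional vertex has a \emph{color}. It is the line $\ker B_e$ at the column end and the line $\im B_e$ at the row end. In a twin graph only three colors occur:
\[
\ell_1=\C(1,0),\qquad \ell_2=\C(0,1),\qquad \ell_3=\C(1,1).
\]
The next notion adapts the matchings of~\cite{hi,iwamasa}.

\begin{definition}[Matching]
A \emph{matching} is a multiset $\mathcal M$ of edges with two properties. First, the degree of each vertex in $\mathcal M$ is at most its dimension. Second, no path of thick edges of $\mathcal M$, possibly a single vertex, joins two equally colored ends of thin edges of $\mathcal M$.

We let $\rho(\Gamma)$ be the largest size of a matching. We let $\delta^+(\Gamma)$ and $\delta^-(\Gamma)$ be the largest and smallest number of derivative edges, with multiplicity, in a matching of that size.\hfill$\circ$
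\end{definition}

\begin{definition}[Cut]
A \emph{cut} $\cC$ labels the vertices with subspaces $X_v\subseteq U_v$ and $Y_u\subseteq W_u$ so that $B_eX_v\subseteq Y_u$ for every edge $e=(v,u)$. Its \emph{deficiency} is $\df\cC=\sum_v\dim X_v-\sum_u\dim Y_u$.

The \emph{restriction} $\Gamma|\cC$ is the block graph with spaces $X_v,Y_u$. The \emph{quotient} $\Gamma/\cC$ has spaces $U_v/X_v,W_u/Y_u$. Both carry the induced maps, and zero spaces and zero maps are discarded. A block graph is \emph{overdetermined} if all its nonzero cuts have negative deficiency.\hfill$\circ$
\end{definition}

Cuts are closed under vertexwise sums and intersections, and
\begin{equation}\label{eq:mod}
\df(\cC+\cD)+\df(\cC\cap\cD)=\df\cC+\df\cD .
\end{equation}
Hence there is a largest cut $\cC^*$ of maximum deficiency. We put
\[
\Gamma'=\Gamma|\cC^*,\qquad \Gamma''=\Gamma/\cC^*,
\]
so that $\Gamma''$ is overdetermined.

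\begin{definition}[Resonant block]
A set $Z$ of vertices is a \emph{doubled block} of a block graph if
\begin{enumerate}
\item[(a)] all edges that enter the row vertices of $Z$ are thick and start in $Z$, and
\item[(b)] the subgraph on $Z$ is connected, has an edge, and each of its edges lies in a perfect matching of this subgraph in the ordinary sense.
\end{enumerate}
A \emph{resonant block} of an overdetermined graph $\Gamma$ is a doubled block of $\Gamma|\cC$ for some cut $\cC$ of deficiency $-1$. Its \emph{spread} $\varepsilon(Z)$ is the largest minus the smallest number of derivative edges in an ordinary perfect matching of $Z$.\hfill$\circ$
\end{definition}

The two integers that we need are
\begin{equation}\label{eq:nk}
\nu(\Gamma)=\dim U-\rho(\Gamma),\qquad
\kappa(\Gamma)=\delta^+(\Gamma')+\delta^-(\Gamma'')+\sum_{Z\text{ resonant in }\Gamma''}\varepsilon(Z).
\end{equation}

\begin{theorem}[Necessary and sufficient conditions]\label{th:main}
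Under A1, a set $\cT\subseteq\cV$ is structurally observable under unknown switching if and only if, for all $1\le k\le l\le m$,
\[
\text{(i)}\quad\nu(\Gamma_{kl})=\nu(\Gamma^{\cT}_{kl}),\qquad\qquad
\text{(ii)}\quad\kappa(\Gamma_{kl})=\kappa(\Gamma^{\cT}_{kl}).
\]
If one of these conditions fails, $\cT$ is unobservable under unknown switching for almost all parameter values.

Moreover, let $k<l$. For almost all parameter values, the following are equivalent: $\nu(\Gamma_{kl})=\kappa(\Gamma_{kl})=0$; and trajectories of modes $k$ and $l$ have the same output on an interval only if both are zero there.\hfill$\circ$
\end{theorem}

The choice $\cT=\cV$ gives state and input observability. Other choices recover only the states, or only selected inputs. The last statement decides whether the active mode can be recovered as well.

To explain the two integers, let $P(s)$ be a polynomial matrix and let the rows of $R(s)$ be a basis of its row module over $\C[s]$. The \emph{corank} of $P$ is its number of columns minus its rank. The \emph{order} of $P$ is the largest degree of a maximal minor of $R$. These are the number of free signals and the McMillan degree of the solution set of $P(\frac d{dt})\xi=0$; see~\cite{pw} for background.

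\begin{theorem}[Generic corank and order]\label{th:inv}
For every block graph $\Gamma$ and almost all parameter values, $P_\Gamma(s)$ has corank $\nu(\Gamma)$ and order $\kappa(\Gamma)$.\hfill$\circ$
\end{theorem}

For a matrix with independent entries, the maximal minors of the overdetermined part are coprime~\cite{murota}. With shared parameters this is false, and the next theorem describes exactly how it fails. For a doubled block $Z$, let $S_Z(\theta)$ be the scalar square matrix whose $(u,v)$ entry is the sum of $\theta_e$ over the edges from $v$ to $u$.

\begin{theorem}[Common factors of the maximal minors]\label{th:gcd}
Let $\Gamma$ be an overdetermined block graph. The greatest common divisor in $\C[\theta]$ of the maximal minors of $L_\Gamma(\theta)$ is $\prod_Z\det S_Z(\theta)$, where $Z$ runs over the resonant blocks. The factors are irreducible and distinct.\hfill$\circ$
\end{theorem}

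\begin{remark}
A doubled block is a part of the system that is identical in both modes. At each of its natural frequencies it can be excited with two independent amplitudes, one per mode. In a cut of deficiency $-1$ only one surplus equation constrains these amplitudes, so some combination of them goes unnoticed.\hfill$\diamond$
\end{remark}

Only finitely many labels are needed to evaluate~\eqref{eq:nk} on a twin graph. Call a subspace \emph{standard} if it is zero, the whole vertex space, or one of $\ell_1,\ell_2,\ell_3$. Call a cut standard if all its labels are. Every cut computed in Algorithm~\ref{alg:inv} is standard.

\begin{algorithm}[H]
\caption{The two integers of a twin graph}\label{alg:inv}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a twin graph $\Gamma$. \textbf{Output:} $\nu(\Gamma)$ and $\kappa(\Gamma)$.
\STATE Compute $\rho(\Gamma)$, the cut $\cC^*$, and the numbers $\delta^+(\Gamma')$ and $\delta^-(\Gamma'')$.
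\FOR{each row vertex $u$, standard line $\ell\subseteq W_u$ and two-dimensional column vertex $v$ of $\Gamma''$}
\IF{$\Gamma''$ has a cut of deficiency $-1$ with $Y_u\supseteq\ell$ and $X_v=\C^2$}
\STATE Let $\cC$ be the smallest such cut.
\STATE Let $\cC^-\subseteq\cC$ be the largest cut of deficiency $-1$ with $Y_u\supseteq\ell$ and $X_v=0$.
\STATE Let $Z$ be the set of vertices where $\cC$ and $\cC^-$ differ. Record $Z$ if it is a doubled block of $\Gamma''|\cC$.
\ENDIF
\ENDFOR
\STATE Evaluate~\eqref{eq:nk}, counting each recorded set once.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Verification]\label{th:alg}
Algorithm~\ref{alg:inv} is correct and runs in deterministic polynomial time. Hence the conditions of Theorem~\ref{th:main} can be verified in time polynomial in $n$, $p$, $m$ and the number of outputs.\hfill$\circ$
\end{theorem}

It matters here that the modes are listed explicitly.

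\begin{proposition}\label{pr:conp}
Suppose that the modes are specified by one structure and a list of its links, any subset of which may be absent. Then deciding whether $\cV$ is structurally observable under unknown switching is coNP-complete.\hfill$\circ$
\end{proposition}

We now place sensors. Algorithm~\ref{alg:place} first removes the free ambiguous signals, and then the finite-dimensional ambiguity that remains.

\begin{algorithm}[H]
\caption{Approximate solution to~\ref{eq:P}}\label{alg:place}
\begin{algorithmic}[1]
\STATE If $\cJ=\mathcal K$ is infeasible, report this and stop. Otherwise set $\cJ=\emptyset$.
\STATE Define $\Phi_1(\cJ)=\sum_{k\le l}\nu(\Gamma^{\cJ}_{kl})$ and $\Phi_2(\cJ)=\sum_{k\le l}\kappa(\Gamma^{\cJ}_{kl})$.
\FOR{$i=1,2$}
\WHILE{$\Phi_i(\cJ)>\Phi_i(\cV)$}
\STATE Add to $\cJ$ a variable $v\in\mathcal K$ that maximizes $\big(\Phi_i(\cJ)-\Phi_i(\cJ\cup\{v\})\big)/c_v$.
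\ENDWHILE
\ENDFOR
\STATE Return $\cJ$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Sensor placement]\label{th:place}
Assume A1, with the modes listed explicitly.
\begin{enumerate}
\item[(i)] If~\ref{eq:P} is feasible, Algorithm~\ref{alg:place} returns in polynomial time a feasible set whose cost is at most $2+2\ln\big(m(m+1)N\big)$ times the optimum.
\item[(ii)] For some constant $c>0$, it is NP-hard to approximate~\ref{eq:P} within $c\ln N$. This holds with $m=2$, $p=0$, $\mathcal K=\cV$ and unit costs, on instances for which one sensor suffices when $\sigma$ is known.\hfill$\circ$
\end{enumerate}
\end{theorem}

\subsection*{Example 1}
Let $\dot x_1=a_1x_1+fd$, $\dot x_2=a_2x_2+g_\sigma x_1$ and $\dot x_i=a_ix_i+b_ix_2$ for $i=3,4,5$, with sensors at $x_3,x_4,x_5$. There are two modes, and they differ only in $g_\sigma$. Each mode on its own is state and input observable.

Label $d,x_1,\dot x_1,\dot x_2$ with $\C^2$, the outputs with $0$, and all other vertices with $\ell_3$. This is a cut of deficiency $8-7=1$, so $\nu(\Gamma_{12})\ge1$ by Lemma~\ref{lem:cut}. If all variables are measured, then $(g_1-g_2)x_1=0$ forces $d=0$, so $\nu(\Gamma_{12}^{\cV})=0$. Thus condition (i) fails. Indeed, the three sensors only reveal the product $g_\sigma x_1$.

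\subsection*{Example 2}
Let $\dot x_1=qx_1$ be a latent input, and let $\dot x_2=ax_2+f_\sigma x_1$, with two modes and a sensor at $x_2$. Here $\nu(\Gamma_{12})=0$. The cut $\cC^*$ equals $\ell_3$ at $x_2,\dot x_2$ and is zero elsewhere, which gives $\delta^+(\Gamma')=1$ and $\delta^-(\Gamma'')=0$. The whole of $\Gamma''$ has deficiency $-1$, so $\{x_1,\dot x_1\}$ is resonant, with spread $1$. Hence $\kappa(\Gamma_{12})=2$. A sensor at $x_1$ destroys the resonance and gives $\kappa(\Gamma_{12}^{\cV})=1$. Thus condition (ii) fails, and only the last term of~\eqref{eq:nk} detects this.

\section{A Special Class of Systems with a Simpler Test}\label{sec:nodal}

Suppose that all inputs have a latent model and have been appended to the state, so that $p=0$. Suppose also that the system has \emph{nodal dynamics}: every state has a self-loop in every mode. Let $\mathcal G_k$ be the usual digraph of mode $k$ on the states and outputs. Edges of different modes are regarded as equal when they carry the same parameter.

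A \emph{common component} of modes $k$ and $l$ is a strongly connected component (SCC) of states in both $\mathcal G_k$ and $\mathcal G_l$, with the same internal edges in both. Contract it to a vertex $z$ and delete those internal edges. Let $\mathcal E_k(z)$ be the set of edges reachable from $z$ in mode $k$. If $z$ reaches an output, its \emph{gate} in mode $k$ is the last vertex that lies on all paths from $z$ to the outputs. The gate may be $z$ itself or an output. Let $\mathcal H_k(z)$ be the subgraph formed by the gate and all walks from the gate to the outputs that do not return to it.

\begin{theorem}\label{th:nodal}
Assume A1, $p=0$ and nodal dynamics. Then $\cV$ is structurally observable under unknown switching if and only if
\begin{enumerate}
\item[(i)] in every mode, every state has a path to an output, and
\item[(ii)] for every common component $z$ of two modes $k,l$, if $\mathcal E_k(z)\ne\mathcal E_l(z)$ then $\mathcal H_k(z)\neq\mathcal H_l(z)$.
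\end{enumerate}
These conditions can be verified in $O(m^2nE)$ time, where $E$ is the largest number of edges of a mode.\hfill$\circ$
\end{theorem}

In words, if two modes differ downstream of a part that they share, then they must also differ beyond the last bottleneck between that part and the sensors.

\section{Real-World Example}\label{sec:ex}

The model of the IEEE 5-bus system in~\cite{reed} has nodal dynamics and two latent load inputs $d_1,d_2$. In the working mode, the remaining variables form one SCC that is fed by both inputs. In the faulty mode, one connection inside this SCC is missing. With the switching signal known, one sensor is sufficient~\cite{reed}.

Suppose now that the fault leaves the other parameters unchanged, and that the mode is not reported. Then $\{d_1\}$ is a common component and $\mathcal E_1(d_1)\ne\mathcal E_2(d_1)$. With a single sensor, either condition (i) of Theorem~\ref{th:nodal} fails, or both $\mathcal H_1(d_1)$ and $\mathcal H_2(d_1)$ consist of the one output vertex, so that condition (ii) fails. Therefore no single sensor is sufficient, wherever it is placed. In the second case, a working grid with one load and a faulty grid with another load produce exactly the same measurement.

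\section{Conclusions}\label{sec:concl}

We characterized structural observability under unknown switching and arbitrary unknown inputs, for modes that share parameters as in A1. The conditions can be verified in polynomial time for an explicit list of modes. When the number of modes is polynomial in the number of variables, we also determined the approximability of sensor placement for full recovery up to a constant factor, assuming $\mathrm P\ne\mathrm{NP}$.

The results concern noise-free measurements and known numerical modes. They do not cover parameters that occupy several positions, as in symmetric or Laplacian couplings. That extension, and the design of observers with error bounds, remain open.

\section*{Appendix}

We begin with two lemmas that carry known results on $2\times2$ partitioned matrices over to block graphs. The first is a variant of~\cite[Theorem 2.2]{iwamasa}.

\begin{lemma}\label{lem:match}
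The generic rank of both $L_\Gamma(\theta)$ and $P_\Gamma(s)$ is $\rho(\Gamma)$. Among the nonzero minors of $P_\Gamma(s)$ of that size, the largest degree is generically $\delta^+(\Gamma)$, and the smallest order of vanishing at $s=0$ is generically $\delta^-(\Gamma)$.
\end{lemma}

\begin{proof}
Regard $B_e\in U_v^*\otimes W_u$ as a bivector $\omega_e$ in the exterior algebra of $U^*\oplus W$. Up to sign, the coefficients of $(\sum\theta_e\omega_e)^r/r!$ are the $r\times r$ minors of $L_\Gamma$. So the monomial $\prod_{e\in\mathcal M}\theta_e$ occurs in some minor if and only if $\omega_{\mathcal M}=\prod_{e\in\mathcal M}\omega_e\ne0$. This requires the degree bounds of a matching, which we now assume.

For a thin edge, $\omega_e$ is the product of a functional at one end and a vector at the other. For a thick edge and $0\ne b\in W_u$, the product $b\wedge\omega_e$ is a volume form of $W_u$ times a functional with kernel $\C b$. Likewise, for $0\ne c\in U_v^*$, the product $c\wedge\omega_e$ is a volume form of $U_v^*$ times a vector spanning $\ker c$. Colors therefore propagate along thick paths. A maximal thick path, together with the thin ends attached to it, contributes zero exactly when there are two such ends and they have equal colors. A doubled thick edge contributes $\omega_e^2\ne0$.

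These contributions involve disjoint sets of vertices. Hence $\omega_{\mathcal M}\ne0$ implies that $\mathcal M$ is a matching. The converse holds if $\mathcal M$ has no thick cycle other than doubled edges. Any other thick cycle can be replaced by either of its two alternating halves, doubled. This preserves the size, and the old number of derivative edges is the average of the two new ones. So thick cycles do not affect $\rho$ or $\delta^\pm$.

This proves the claims for $L_\Gamma$, and for the pencil with $\theta_e=-\tau_es$ on derivative edges, where the $\tau_e$ are generic. Dividing the row vertex entered by $e$ by $\tau_e$ gives $P_\Gamma(s)$ with generic parameters.
\end{proof}

\begin{lemma}\label{lem:cut}
We have $\nu(\Gamma)=\max_{\cC}\df\cC$. If the maps $B_e$ are rational, then $\rho(\Gamma)$ and $\delta^-(\Gamma)$ can be computed in polynomial time, and so can $\delta^+(\Gamma)$ when $\rho(\Gamma)=\dim W$.
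\end{lemma}

\begin{proof}
We use two results on matrices with constant $2\times2$ blocks $B_{uv}$ and distinct indeterminates $\theta_{uv}$.
\begin{itemize}
\item The nullity of $(\theta_{uv}B_{uv})$ is the largest deficiency of a cut (\cite{im}; see also \cite[Corollary 2.2]{hi}).
\item For integers $d_{uv}$, the largest degree in $t$ of the minors of each size of $(\theta_{uv}t^{d_{uv}}B_{uv})$ can be computed in polynomial time \cite[Theorem 1.1]{iwamasa}.
\end{itemize}
Pad the one-dimensional spaces with zero rows and columns, and take $t=s$ or $t=1/s$. This proves the lemma when there are no parallel edges.

In general, replace each edge $e=(v,u)$ by three edges $(v,u_e)$, $(v_e,u_e)$, $(v_e,u)$. The new vertices carry $U_v$, the first two maps are identities, and the last edge inherits the map and the marking of $e$. Constant column operations and unimodular row operations turn the new pencil into the direct sum of an identity matrix and the old pencil, with rescaled parameters. This preserves the nullity and $\delta^-$. It preserves $\delta^+$ in the case of full row rank.

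Given a cut of the new graph, replace $Y_u$ by $Y_u+\sum_eB_eY_{u_e}$, summing over the edges into $u$. This gives a cut of $\Gamma$. The total dimension added is at most $\sum_e(\dim Y_{u_e}-\dim X_{v_e})$, so the deficiency does not decrease. Hence $\nu(\Gamma)\le\max\df\cC$. The reverse inequality holds because $L_\Gamma$ maps $\bigoplus X_v$ into $\bigoplus Y_u$.
\end{proof}

We also use the following fact. If two row modules $\cR\subseteq\cR'$ have the same rank, their basis matrices satisfy $R=GR'$ with $G$ square and nonsingular. Therefore
\begin{equation}\label{eq:len}
\dim_\C(\cR'/\cR)=\deg\det G=\operatorname{order}(R)-\operatorname{order}(R').
\end{equation}

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:main}:}
Fix generic parameter values. Let $\cR_{kl}\subseteq\cR^{\cT}_{kl}$ be the row modules of the pencils of $\Gamma_{kl}$ and $\Gamma^{\cT}_{kl}$. The second is generated by the first and the rows $g_v:\xi\mapsto w_v-\tilde w_v$ for $v\in\cT$. By Theorem~\ref{th:inv} and~\eqref{eq:len}, conditions (i) and (ii) hold exactly when the two modules are equal.

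Suppose that they are equal for all pairs, and take two trajectories with the same output. Split $[0,T_f]$ into intervals on which both switching signals are constant. On each interval, after exchanging the trajectories if necessary, $\xi$ solves $P_{\Gamma_{kl}}(\frac d{dt})\xi=0$ in the sense of distributions for some $k\le l$. Every row in $\cR_{kl}$ then annihilates $\xi$. Hence $w_v=\tilde w_v$ for $v\in\cT$.

Conversely, let $g$ be a real constant row outside $\cR_{kl}$. In the coordinates of the Smith form, the equations are $\pi_i(\frac d{dt})\zeta_i=0$, with $\pi_i=0$ allowed. Some entry $h_i$ of the transformed row $g$ is not a multiple of $\pi_i$. So the $i$th equation has a polynomial-exponential solution that $h_i(\frac d{dt})$ does not annihilate. Transforming back and taking a real or imaginary part gives a real analytic solution $\xi$ with $g\xi\not\equiv0$. For $g=g_v$ we obtain trajectories with $\sigma\equiv k$ and $\tilde\sigma\equiv l$ that have equal outputs and differ at $v$.

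Finally, by~\eqref{eq:len}, $\nu=\kappa=0$ holds exactly when $\cR_{kl}$ contains all unit rows. By the same two arguments, this means that $\xi=0$ is the only solution.\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:inv}:}
The corank is given by Lemma~\ref{lem:match}. In bases adapted to $\cC^*$,
\[
P_\Gamma=\begin{bmatrix}P_{\Gamma'}&*\\0&P_{\Gamma''}\end{bmatrix}.
\]
By Lemma~\ref{lem:cut}, $P_{\Gamma'}$ generically has full row rank and $P_{\Gamma''}$ has full column rank. Unimodular row operations reduce $P_{\Gamma''}$ to a nonsingular square matrix $G$ followed by zero rows. Here $\det G$ is the greatest common divisor of the maximal minors of $P_{\Gamma''}$. The nonzero rows of the whole matrix now form a basis of the row module. Each nonzero maximal minor of this basis is $\det G$ times a maximal minor of $P_{\Gamma'}$. So the order is $\delta^+(\Gamma')+\deg\det G$. By Lemma~\ref{lem:match}, $\det G$ has exactly $\delta^-(\Gamma'')$ roots at zero. It remains to count its nonzero roots.

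By Theorem~\ref{th:gcd}, the maximal minors of $L_{\Gamma''}(\theta)$ are $q_i\prod_Z\det S_Z$, where the $q_i$ have no common factor. Their common zero set $\Sigma$ is therefore empty or has codimension at least two. Each minor is homogeneous in the variables entering any one row vertex, and so are its factors. Hence $\Sigma$ is invariant under scaling these variables.

Write $\theta=(\theta^0,t)$, where $t$ collects the $h$ derivative variables. These enter distinct row vertices. So the part of $\Sigma$ where $t$ has no zero entry is isomorphic to $\Sigma_1\times(\C\setminus0)^h$, where $\Sigma_1=\{\theta^0:(\theta^0,\mathbf1)\in\Sigma\}$. Thus $\Sigma_1$ is empty or has codimension at least two. The set of $\theta^0$ such that $(\theta^0,-s\mathbf1)\in\Sigma$ for some $s\ne0$ is an image of $\Sigma_1\times(\C\setminus0)$. It therefore lies in a proper algebraic set.

For generic $\theta^0$, the nonzero roots of $\det G$ are consequently those of $\prod_Z\det S_Z(\theta^0,-s\mathbf1)$, with multiplicity. Expanding over perfect matchings shows that the factor of $Z$ has $\varepsilon(Z)$ nonzero roots.\qed

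\medskip
\noindent\textbf{Proof of Theorem~\ref{th:gcd}:}
By Lemma~\ref{lem:cut}, $L=L_\Gamma$ is generically injective. Every restriction of $\Gamma$ is again overdetermined.

\smallskip
\emph{Step 1: the kernel produced by a doubled block.}
Let $Z$ be a doubled block of an overdetermined graph $\Gamma$, and let $f=\det S_Z$. By (b), $f$ involves every edge of $Z$. It is homogeneous of degree one in the variables at each vertex. In any factorization, all variables at one vertex therefore belong to the same factor. Since $Z$ is connected, $f$ is irreducible; this is the classical argument of Frobenius. Different blocks give different polynomials. Put $H=\{f=0\}$. We claim:
\begin{quote}
$(*)$ At a generic point of $H$, the nullity of $L_\Gamma$ is at most one. It equals one if and only if some cut of deficiency $-1$ equals $\C^2$ on $Z$.
\end{quote}
The cofactor of each edge of $Z$ is a nonzero polynomial of smaller degree than $f$, so it does not vanish identically on $H$. At a generic point of $H$, the kernel of $S_Z$ is thus spanned by a vector $\alpha$ with no zero entry. By (a), the equations at the rows of $Z$ say that $\xi_v=\alpha_v\zeta$ on the columns of $Z$, for some $\zeta\in\C^2$.

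The remaining equations are those of the block graph obtained by deleting the rows of $Z$ and merging its columns into one vertex. The edges leaving that vertex have weights $\alpha_v\theta_e$. All weights of this graph are generic, because $f$ and $\alpha$ involve only the edges of $Z$. Its cuts correspond to the cuts $\cC$ of $\Gamma$ that have a common label $X_Z$ on $Z$, and the corresponding deficiency is $\df\cC+\dim X_Z$. For $\cC=0$ this is $0$. For $\cC\ne0$ it is at most $1$, with equality exactly when $\df\cC=-1$ and $X_Z=\C^2$. Lemma~\ref{lem:cut} now gives $(*)$.

\smallskip
\emph{Step 2: each resonant block contributes exactly one factor.}
Let $Z$ be a doubled block of $\Gamma|\cC$ with $\df\cC=-1$, and let $f$ and $H$ be as above. By (a), changing the labels on $Z$ to zero gives a cut $\cC^-$. In bases adapted to $\cC^-\subset\cC$,
\[
L=\begin{bmatrix}L^-&*&*\\0&S_Z\otimes I_2&*\\0&0&L^+\end{bmatrix},\qquad L^-=L_{\Gamma|\cC^-},\quad L^+=L_{\Gamma/\cC}.
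\]
Neither $\Gamma|\cC^-$ nor $\Gamma/\cC$ has a cut of positive deficiency, and neither contains an edge of $Z$. Hence $L^-$ and $L^+$ are injective at a generic point of $H$. By $(*)$ applied to $\Gamma|\cC$, the nullity of $L$ there is one.

Work over the discrete valuation ring $\C[\theta]_{(f)}$. Both $L^-$ and $L^+$ have an invertible maximal minor. So $L$ is equivalent to the direct sum of an identity matrix and a matrix consisting of $S_Z\otimes I_2$ and further rows. Also, $S_Z$ is equivalent to $\mathrm{diag}(1,\dots,1,f)$. The row module of $L$ therefore contains $f$ times every unit row, and each invariant factor of $L$ is $1$ or $f$. Thus the exponent of $f$ in the greatest common divisor equals the nullity on $H$, which is one.

\smallskip
\emph{Step 3: there are no other factors.}
Let $f$ be any irreducible common factor of the maximal minors, and let $H=\{f=0\}$. Choose a minimal cut on which the restriction of $L$ has a nonzero kernel at every point of $H$. Replace $\Gamma$ by its restriction to this cut, keeping all coordinates $\theta_e$. It suffices to find a resonant block of the new graph with determinant $f$.

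Choose a connected open piece $\Omega$ of the smooth part of $H$ on which $L$ has constant rank and a nowhere zero holomorphic kernel vector $\xi(\theta)$. Every such piece is Zariski dense in $H$. Differentiating $L(\theta)\xi(\theta)=0$ shows that $L(\dot\theta)\xi(\theta)\in\im L(\theta)$ for all $\dot\theta$ in the tangent hyperplane of $H$. Therefore the space
\[
\im L(\theta)+\sum_e\C\,B_e\xi(\theta)
\]
has dimension at most $\operatorname{rank}L(\theta)+1\le\dim U<\dim W$. After shrinking $\Omega$, it is annihilated by a nowhere zero holomorphic covector $\eta(\theta)$. Thus
\begin{equation}\label{eq:orth}
L\xi=0,\qquad\eta L=0,\qquad\eta_uB_e\xi_v=0\quad\text{for every edge }e=(v,u).
\end{equation}
Shrink $\Omega$ again so that each $\xi_v$ and each $\eta_u$ vanishes either identically or nowhere.

By~\eqref{eq:orth}, the labels $\C\xi_v(\theta)$ and $\ker\eta_u(\theta)$ form a cut for each $\theta\in\Omega$. On the sum of all these cuts, $L$ has a kernel throughout $\Omega$, and hence throughout $H$. By minimality, the sum is the whole graph. So the vectors $\xi_v(\theta)$ span $U_v$ for every $v$. Moreover, if $\eta_u\ne0$, then $W_u=\C^2$ and the line $\ker\eta_u(\theta)$ is not constant.

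Let $I\neq\emptyset$ be the set of rows with $\eta_u\ne0$. Suppose that a thin edge $(v,u)$, with $B_e=bc$ for a vector $b$ and a functional $c$, enters $I$. Then $(\eta_ub)(c\xi_v)=0$ on $\Omega$, so one factor vanishes identically. In the first case $\ker\eta_u$ is constant, and in the second the $\xi_v$ do not span $U_v$. Both are excluded, so all edges into $I$ are thick. By minimality, every row of $I$ has an edge.

Let $Z$ be a connected component of the graph formed by the edges into $I$. It satisfies (a). Let $S$ be its scalar matrix, which is not yet known to be square. Along each edge of $Z$, \eqref{eq:orth} gives $\C\xi_v=\ker\eta_u$. By connectedness, all $\xi_v$ on $Z$ are nonzero multiples of one vector, and all $\eta_u$ on $Z$ are nonzero multiples of one covector. The first two equations of~\eqref{eq:orth} then give
\begin{equation}\label{eq:ab}
S\alpha=0,\qquad\beta S=0,
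\end{equation}
for a column $\alpha$ and a row $\beta$ without zero entries.

Let $Z$ have $r$ vertices and $g$ edges. Up to separate scalings, the pairs $(\alpha,\beta)$ without zero entries form a variety of dimension $r-2$. For a fixed pair, \eqref{eq:ab} says that the numbers $\beta_u\theta_e\alpha_v$ sum to zero at every vertex. Since $Z$ is connected and bipartite, these linear conditions have rank $r-1$. The solutions $\big((\theta_e)_{e\in Z},\alpha,\beta\big)$ of~\eqref{eq:ab} thus form a variety of dimension $g-1$.

After adjoining the other coordinates of $\theta$, this variety has the same dimension as $H$, and its projection to $\theta$ contains $\Omega$. So the fiber over some $\theta\in\Omega$ is finite. At this point both the left and the right kernel of $S$ are one-dimensional. Hence $S$ is square, and its adjugate is a nonzero multiple of $\alpha\beta$. All cofactors are therefore nonzero, so every edge of $Z$ lies in a perfect matching. Thus $Z$ is a doubled block.

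The irreducible polynomial $\det S_Z$ vanishes on $\Omega$, so it equals $f$ up to a constant. Since $L$ has a kernel on $H$, $(*)$ provides a cut of deficiency $-1$ that equals $\C^2$ on $Z$. Hence $Z$ is resonant.\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:alg}:}
\emph{Standard cuts suffice.} Restrictions and quotients by standard cuts keep all colors among $\ell_1,\ell_2,\ell_3$. Given a cut of such a graph, \emph{round it down} by replacing every nonstandard line by $0$, and \emph{round it up} by replacing every such line by $\C^2$. Both operations preserve inclusions, which is the condition at thick edges. At a thin edge the condition is that $X_v\subseteq\ker B_e$ or $\im B_e\subseteq Y_u$, and a label with either property is standard. So both roundings are cuts. The original deficiency is the average of their deficiencies.

Prescribe standard lower and upper bounds on the labels, and consider the cuts of maximum deficiency within these bounds. By~\eqref{eq:mod} there are a smallest and a largest one. By rounding, both are standard.

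\emph{These cuts can be computed.} Enlarge each lower bound $Y_u$ by the images $B_eX_v$ of the lower bounds, to get a standard cut $\cC_0$. Intersect each upper bound $X_v$ with the preimages $B_e^{-1}Y_u$ of the upper bounds, to get a standard cut $\cC_1$. The admissible cuts are those between $\cC_0$ and $\cC_1$. If $\cC_0\subseteq\cC_1$, their maximum deficiency is $\df\cC_0+\nu\big((\Gamma|\cC_1)/\cC_0\big)$, which Lemma~\ref{lem:cut} computes. The label of the smallest maximizer at a vertex is the smallest of the at most five upper bounds there that leave the maximum unchanged. The largest maximizer is found symmetrically.

This computes every cut in Algorithm~\ref{alg:inv}, since cuts of $\Gamma''$ with $Y_u\supseteq\ell$ have deficiency at most $-1$. Lemma~\ref{lem:cut} also gives $\delta^+(\Gamma')$ and $\delta^-(\Gamma'')$. Condition (b) and the spreads are ordinary bipartite matching problems. So the running time is polynomial.

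\emph{All resonant blocks are found.} Every recorded set is resonant by definition. Conversely, let $Z$ be a doubled block of $\Gamma''|\cD$ with $\df\cD=-1$. Both roundings of $\cD$ are nonzero, so both have deficiency $-1$. After rounding down, we may assume that $\cD$ is standard. Let $\cD^-$ be $\cD$ with zero labels on $Z$. It has deficiency $-1$, so its label at some row $u$ contains a standard line $\ell$. Consider the iteration for $u$, $\ell$ and a column $v\in Z$.

Let $\mathcal B\subseteq\cD$ be any cut of deficiency $-1$ with $Y_u\supseteq\ell$. By~\eqref{eq:mod}, $\mathcal B\cap\cD^-$ also has deficiency $-1$. Hence the column labels and the row labels of $\mathcal B$ on $Z$ have equal total dimension. The inclusions along any perfect matching of $Z$ are then equalities. By (b), $\mathcal B$ is constant on $Z$.

Apply this to the two cuts $\cC^-\subseteq\cC\subseteq\cD$ of the algorithm. On $Z$, the cut $\cC$ equals $\C^2$ and the cut $\cC^-$ equals $0$. By maximality, $\cC^-\supseteq\cC\cap\cD^-$. So the two cuts differ exactly on $Z$, and $Z$ is recorded.\qed

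\medskip
\noindent\textbf{Proof of Proposition~\ref{pr:conp}:}
A pair of modes that violates Theorem~\ref{th:main} can be checked in polynomial time, so the problem is in coNP. It is NP-complete to decide whether a generic matrix $C$ with a given zero pattern has a dependent set of at most $p+1$ columns~\cite{cp}. Given $C$ and $p$, consider $\dot x=Ax+Fd$, $y=Cx$, with dedicated sensors on all inputs. Let $A=\mathrm{diag}(a_i)$, let $F$ be full, and let every link of $F$ be removable.

Suppose that $C\gamma=0$, where $\gamma\neq0$ has support $I$ and $|I|\le p+1$. Compare the mode that keeps only the links into $I$ with the mode that keeps none. The equations $(s-a_i)\gamma_i=(Fd_0)_i$ for $i\in I$ are linear in $(s,d_0)$ and generically have full row rank, so they have a solution. With the input $d_0e^{st}$, the trajectories $x=\gamma e^{st}$ and $\tilde x=0$ have the same output.

Suppose instead that any $p+1$ columns of $C$ are independent. For two modes with equal outputs, the difference $\Delta$ of the states satisfies $\dot\Delta=A\Delta+Gd$ and $C\Delta=0$, where $G$ is the difference of the input matrices. If $\Delta\not\equiv0$, the largest output-nulling subspace is nonzero. It then contains a closed-loop eigenvector, that is, a complex $\gamma\ne0$ with $C\gamma=0$ and $s\gamma-A\gamma=Gd_0$.

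On the support $I$ of $\gamma$, the columns of $C$ have rank at least $p+1$. So $\gamma$ lies in a space of dimension at most $|I|-p-1$. For $i\in I$ we have $a_i=s-(Gd_0)_i/\gamma_i$, which is unchanged by scaling $(\gamma,d_0)$. For fixed $C$ and $G$, the vector $(a_i)_{i\in I}$ therefore lies in a set of dimension at most $(|I|-p-1)+p-1+1=|I|-1$. This fails for generic $A$.\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:place}:}
(i) Fix parameter values that are generic for all sensor sets. We use the following theorem of Wolsey~\cite{wolsey}. Let $\Phi$ be a nonincreasing supermodular set function with values in $\{0,\dots,K\}$. Then the greedy rule reaches $\min\Phi$ at a cost at most $1+\ln K$ times that of the cheapest set attaining $\min\Phi$.

Each sensor appends one row to each pencil, and rank is submodular. So $\Phi_1$ is nonincreasing and supermodular. Let $\cJ_1$ be the result of the first stage. For each pair of modes, the modules $\cR^{\cJ_1}_{kl}\subseteq\cR^{\cV}_{kl}$ have equal rank. By~\eqref{eq:len},
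\[
\kappa(\Gamma_{kl}^{\cJ_1\cup\cJ})-\kappa(\Gamma^{\cV}_{kl})=\dim_\C\big(\cR^{\cV}_{kl}/\cR_{kl}^{\cJ_1\cup\cJ}\big).
\]
This is the codimension, in the finite-dimensional space $\cR^{\cV}_{kl}/\cR^{\cJ_1}_{kl}$, of the sum of the images of $\C[s]g_v$ for $v\in\cJ$. So $\cJ\mapsto\Phi_2(\cJ_1\cup\cJ)$ is also nonincreasing and supermodular.

Every feasible set minimizes both functions. Clearly $\nu\le2N$. Each maximal minor of a basis matrix divides a minor of the pencil that is nonzero whenever it is, so $\kappa\le2n$. We may thus take $K=m(m+1)N$ in both stages. The final set is feasible by Theorem~\ref{th:main}, and the running time is polynomial by Theorem~\ref{th:alg}.

(ii) Take a set cover instance with elements $i$ and sets $S_j$, in which every element is covered. Create states $a_i$, $b_j$ and $o$, with edges $a_i\to b_j$ for $i\in S_j$ and $b_j\to o$ for all $j$. Give every state a self-loop. There are no outputs other than the sensors to be placed. The loops at the $b_j$ and at $o$ have different parameters in the two modes, and all other parameters are shared. With $\sigma$ known, one sensor at $o$ suffices.

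We apply Theorem~\ref{th:nodal}. Its condition (i) holds exactly when $o$ is measured. The common components are the $\{a_i\}$, and $\mathcal E_1(a_i)\ne\mathcal E_2(a_i)$. If neither $a_i$ nor any $b_j$ with $i\in S_j$ is measured, the gate of $a_i$ is the output at $o$, and condition (ii) fails. Otherwise the gate precedes $o$. Then $\mathcal H_k(a_i)$ contains the loop at $o$, and (ii) holds for $a_i$.

A sensor at $a_i$ can be exchanged for one at a set that contains $i$. So the optimum is one more than the size of a minimum cover, and an $r$-approximate placement gives a $2r$-approximate cover. Set cover is NP-hard to approximate within a constant multiple of the logarithm of the instance size~\cite{rs}, which proves the claim.\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:nodal}:}
With nodal dynamics, condition (i) says that every mode is structurally observable~\cite{lin}. This is necessary, so assume it.

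The characteristic polynomial of an SCC with self-loops involves all its edges. It is irreducible, as in Step 1 above. Generically its roots are simple and nonzero, as one sees by making the matrix diagonal. So each $A_k$ has simple eigenvalues, and two modes share only the eigenvalues of their common components. Exponentials with different exponents are linearly independent, and each mode is observable. Hence observability under unknown switching fails exactly when, for some shared eigenvalue $\lambda$, the eigenvectors $\phi_k,\phi_l$ satisfy
\[
C_k\phi_k=cC_l\phi_l\quad\text{and}\quad\phi_k\ne c\phi_l\qquad\text{for some scalar }c.
\]

Fix generic parameters inside the common component $z$, and let $\lambda$ be one of its eigenvalues. Normalize $\phi_k$ and $\phi_l$ to agree on the component, where they have no zero entry. The other entries of $(\phi_k,C_k\phi_k)$ are sums over the walks from $z$, read as power series in the remaining parameters. They are nonzero exactly at the vertices reachable from $z$. Among the remaining parameters, $(\phi_k,C_k\phi_k)$ therefore depends exactly on those of $\mathcal E_k(z)$.

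If $\mathcal E_k(z)=\mathcal E_l(z)$, the eigenvectors and their nonzero outputs coincide, and there is no failure. Otherwise $(\phi_k,C_k\phi_k)$ and $(\phi_l,C_l\phi_l)$ generically differ. They are then not proportional, since they agree on the component. In this case there is a failure exactly when $C_k\phi_k$ and $C_l\phi_l$ are proportional. We show that this holds generically if and only if $\mathcal H_k(z)=\mathcal H_l(z)$.

Split each walk to an output at its last visit to the gate $g$. This shows that $C_k\phi_k$ is a nonzero multiple of the transfer vector $h_k$ from $g$ to the outputs in $\mathcal H_k(z)$, evaluated at $\lambda$. So equal subgraphs give proportional outputs.

For the converse, let $e=(a,b)$ be an edge of $\mathcal H_k(z)$. Then $\partial h_k/\partial\theta_e$ is a nonzero multiple of the transfer vector from $b$. No single vertex separates $\{g,b\}$ from the outputs in $\mathcal H_k(z)$. Indeed, $b$ reaches an output without visiting $g$, and any other separating vertex would be a later gate. By Menger's theorem there are two disjoint paths from $\{g,b\}$ to the outputs. The generic rank of a transfer matrix is the largest number of disjoint paths from its inputs to its outputs~\cite{woude91}. So $h_k$ and $\partial h_k/\partial\theta_e$ are independent.

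The direction of $h_k$ thus depends on every parameter of $\mathcal H_k(z)$, and on no other remaining parameter. Proportional outputs therefore force equal edge sets. If these are nonempty, the subgraphs are equal. If they are empty, both gates are outputs, and proportionality forces them to be the same output.

For the running time, there are $O(m^2)$ pairs of modes, each with at most $n$ common components. A gate is the immediate dominator of an added vertex to which all outputs point, so it can be found in linear time~\cite{dom}. The remaining steps are graph traversals.\qed

{\small
\begin{thebibliography}{99}
\bibitem{dom} S. Alstrup, D. Harel, P. W. Lauridsen and M. Thorup. Dominators in linear time. \emph{SIAM J. Comput.} 28, 1999.
\bibitem{babaali} M. Babaali and G. J. Pappas. Observability of switched linear systems in continuous time. In \emph{Hybrid Systems: Computation and Control}, 2005.
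\bibitem{b12} T. Boukhobza. Sensor location for discrete mode observability of switching linear systems with unknown inputs. \emph{Automatica} 48, 2012.
\bibitem{bh} T. Boukhobza and F. Hamelin. Observability of switching structured linear systems with unknown input. A graph-theoretic approach. \emph{Automatica} 47, 2011.
\bibitem{bhm} T. Boukhobza, F. Hamelin and S. Martinez-Martinez. State and input observability for structured linear systems: a graph-theoretic approach. \emph{Automatica} 43, 2007.
\bibitem{cp} T. F. Coleman and A. Pothen. The null space problem I. Complexity. \emph{SIAM J. Algebraic Discrete Methods} 7, 1986.
\bibitem{gomez} D. G\'omez-Guti\'errez, A. Ram\'irez-Trevi\~no, S. Di Gennaro and C. R. V\'azquez. Observability and observer design for continuous-time perturbed switched linear systems under unknown switchings. \emph{Computaci\'on y Sistemas} 19, 2015.
\bibitem{hi} H. Hirai and Y. Iwamasa. A combinatorial algorithm for computing the rank of a generic partitioned matrix with $2\times2$ submatrices. arXiv:2004.10443; preliminary version in IPCO 2020.
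\bibitem{iwamasa} Y. Iwamasa. A combinatorial algorithm for computing the entire sequence of the maximum degree of minors of a generic partitioned polynomial matrix with $2\times2$ submatrices. arXiv:2104.14841; preliminary version in IPCO 2021.
\bibitem{im} S. Iwata and K. Murota. A minimax theorem and a Dulmage--Mendelsohn type decomposition for a class of generic partitioned matrices. \emph{SIAM J. Matrix Anal. Appl.} 16, 1995.
\bibitem{lin} C.-T. Lin. Structural controllability. \emph{IEEE Trans. Automat. Control} 19, 1974.
\bibitem{liu} X. Liu, H. Lin and B. M. Chen. Structural controllability of switched linear systems. \emph{Automatica} 49, 2013.
\bibitem{murota} K. Murota. \emph{Matrices and Matroids for Systems Analysis}. Springer, 2000.
\bibitem{pequito} S. Pequito and G. J. Pappas. Structural minimum controllability problem for switched linear continuous-time systems. \emph{Automatica} 78, 2017.
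\bibitem{pw} J. W. Polderman and J. C. Willems. \emph{Introduction to Mathematical Systems Theory: A Behavioral Approach}. Springer, 1998.
\bibitem{rs} R. Raz and S. Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. In \emph{STOC}, 1997.
\bibitem{reed} E. A. Reed, G. Ramos, P. Bogdan and S. Pequito. Minimum structural sensor placement for switched linear time-invariant systems and unknown inputs. arXiv:2107.13493, 2021.
\bibitem{vidal} R. Vidal, A. Chiuso, S. Soatto and S. Sastry. Observability of linear hybrid systems. In \emph{Hybrid Systems: Computation and Control}, 2003.
\bibitem{wolsey} L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. \emph{Combinatorica} 2, 1982.
\bibitem{woude91} J. W. van der Woude. A graph-theoretic characterization for the rank of the transfer matrix of a structured system. \emph{Math. Control Signals Systems} 4, 1991.
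\bibitem{woude03} J. W. van der Woude, C. Commault and J.-M. Dion. Zero orders and dimensions of some invariant subspaces in linear structured systems. \emph{Math. Control Signals Systems} 16, 2003.
\bibitem{zhang} Y. Zhang, Y. Xia, J. Zhang and J. Shang. Generic detectability and isolability of topology failures in networked linear systems. arXiv:2005.04687, 2020.
\end{thebibliography}
}
\end{document}
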